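# Differentially Private Allocation of Reusable Resources: Tight Bounds on Spare Capacity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private resource allocator hides one client from an attacker who controls the others. Such allocators have been analyzed for a single round, in which the attacker learns which of its requests succeed. Allocators of memory, ports and machines run for a long time, reuse their resources, and tell each client *which* resource it holds. We determine the cost of hiding one session in this setting.

Suppose that at most one request arrives in each of $T$ rounds, at most $n$ sessions are live at once, and lifetimes are not announced. Every request must immediately receive a resource, which it keeps until it ends. For $\epsilon\le1$, $\delta\le T^{-2}$, $T\ge4n$ and $n$ above an absolute constant, the least number of resources that permits $(\epsilon,\delta)$-differential privacy is

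$$n+\Theta\big(\sqrt{\lambda T}+(\lambda nT)^{1/3}\big),\qquad \lambda=\min\{n,\ \epsilon^{-1}\ln(1/\delta)\}.$$

The lower bound covers all allocators and uses non-adaptive attacks. The upper bound holds against adaptive attackers. If $n\ge\epsilon^{-1}\ln(1/\delta)$ and each session may be migrated a fixed number $r$ of times, the requirement becomes $n+\sqrt{n/\epsilon}\,(T/n)^{1/(2r+2)}$, up to a factor $O(\sqrt{\ln(1/\delta)})$.

**KEYWORDS.** Differential Privacy; Resource Allocation; Side Channels; Lower Bounds

## 1 INTRODUCTION

An allocator's answers to one client depend on what the other clients do. Angel, Lazar and Tzialla [2] showed that this dependence breaks metadata-private messengers. Angel, Kannan and Ratliff [1] then introduced private resource allocators, including one that achieves differential privacy (DP) with dummy requests. Chen et al. [6] reduced its waste by analyzing exactly what the attacker sees. The question behind this line of work is how much capacity a system must give up to close the allocation side channel.

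**Existing Resource Allocators.** The analysis of Chen et al. concerns one round and identical resources. They propose extending it to virtual machines, caches and memory allocators, and they suggest handling many rounds by composition or by capping each client's requests.

In those systems, however, resources have *names*, such as addresses, and a client holds one for an unknown time. An attacker can request and release repeatedly, and notice that some name has stopped appearing. Systems designers close this channel by partitioning names among clients, or by drawing them from a space so large that reuse is unnecessary [21]. When every request may come from a new client, both remedies need $T$ names for $T$ requests.

**Our Solution.** We find the optimal number of names up to a constant factor in the spare capacity. Under the assumptions in the abstract, the spare capacity is $\Theta(\sqrt{\lambda T}+(\lambda nT)^{1/3})$. The first term is the cost of hiding when a session starts. The second is the cost of hiding its start and its end together, and it dominates when the pool is nearly full.

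The cost is therefore polynomial in the running time even when the victim makes *one* request in its life. Names are responsible for this. An attacker who sees only acceptances and rejections can be handled by admitting requests according to a private counter, whose error is polylogarithmic in $T$ [5, 8].

**Contributions.** Under the same assumptions, we prove the following.

- We give a perfectly private allocator with at most $n+2\sqrt{nT}+1$ names. We also give an $(\epsilon,\delta)$-DP allocator for $\delta>0$ that stays private when the attacker overloads it (Section 4).
- We show that the better of the two has optimal spare capacity up to a constant factor, simultaneously in $n$, $T$, $\epsilon$ and $\delta$ (Section 5).
- For $n\ge\epsilon^{-1}\ln(1/\delta)$, we determine the exponent of $T$ for every fixed number of migrations per session. Rejecting a constant fraction of requests does not change it (Section 6.1).

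## 2 BACKGROUND

### 2.1 Problem Definition

**Sessions and Names.** There are $M$ resources, named $1,\dots,M$, and $T$ rounds. In each round, any number of live sessions end, and then at most one new session starts by making a request. A session is identified by its start round, and it need not end. A *workload* lists the start and end rounds of all sessions. It is *$n$-bounded* if at most $n$ sessions are ever live together.

The allocator answers each request at once, either with a rejection or with a name that no other session holds. The session keeps that name until it ends. The allocator is online and randomized, and its computation and memory are unrestricted. An *$(n,T)$-allocator* never rejects a request of an $n$-bounded workload.

**Adversary Model.** The attacker adaptively chooses all starts and ends. At most once, it marks a new session as the *victim*. In world 1 the victim's start and end are passed to the allocator, and in world 0 they are not. The attacker's view consists of its own coins and the answers to all other sessions.

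### 2.2 A Primer on Differential Privacy

The following is joint DP [7, 18] in the adaptive form of Jain et al. [16].

**Definition 1.** An allocator is $(\epsilon,\delta)$-DP if, for every attacker whose workload (victim included) is $n$-bounded, every set $E$ of views, and $b\in\{0,1\}$,
$$\Pr\nolimits_b[E]\le e^{\epsilon}\Pr\nolimits_{1-b}[E]+\delta .$$
It is *overload-safe* if this holds for all attackers.

**Group Privacy.** Let $W_1$ be an $n$-bounded workload, and let $W_0$ be $W_1$ with $g$ sessions removed. Let $E$ depend only on the answers to the sessions of $W_0$. Applying Definition 1 $g$ times gives
$$\Pr\nolimits_{W_b}[E]\le e^{\epsilon g}\big(\Pr\nolimits_{W_{1-b}}[E]+g\delta\big).\tag{1}$$
Our lower bounds use privacy only through (1).

### 2.3 The Main Result

Put $\Lambda=\epsilon^{-1}\ln(1/\delta)$, with $\Lambda=\infty$ when $\delta=0$, and put $\lambda=\min\{n,\Lambda\}$. Our standing assumptions are
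$$n\ge n_0,\qquad T\ge4n,\qquad 0<\epsilon\le1,\qquad 0\le\delta\le T^{-2},\tag{2}$$
where $n_0$ is an absolute constant. All constants hidden in the theorems are absolute.

**Theorem 1.** *Assume (2). The least $M$ for which an $(\epsilon,\delta)$-DP $(n,T)$-allocator exists satisfies*
$$M-n=\Theta\big(\sqrt{\lambda T}+(\lambda nT)^{1/3}\big).$$
*If $\Lambda\le n$, an overload-safe allocator attains this bound. If $\Lambda>n$, a $(0,0)$-DP allocator attains it.*

## 3 MODELING RESOURCE REUSE

This section describes a class of allocators whose privacy depends only on counts.

### 3.1 Design Space

A *block allocator* divides time into epochs of $B$ rounds and keeps a pool of free names. At the start of an epoch it moves a fixed number of names, the smallest in the pool, into a new *block*. If the pool is too small, it rejects every request of that epoch.

A name in a block is *unused*, *held*, or *stale* (its session has ended). Each request receives a uniformly random unused name from the current block. Names return to the pool only at the ends of epochs, through two operations on a block:

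- **Drop$(x)$** returns $x$ uniformly random unused names.
- **Flush$(x)$** returns all stale names together with $x$ uniformly random unused names.

The operations and their arguments may depend on start and end rounds and on independent noise. They may not depend on which names were drawn. The *log* records each operation's time, block and type, and the **total** number of names it returned. The log determines the sizes of the pool and of all blocks, and hence all rejections.

### 3.2 Privacy Modeling

**Lemma 1.** *For every attacker against a block allocator, there is an attacker that sees only the log and reproduces the first attacker's workload and view, in distribution, in both worlds.*

*Proof.* Enlarge the view with the log and with the unordered set of names returned by each operation. The attacker then knows which names are in each block. Call a name in a block *hidden* if none of the attacker's sessions has received it since the block was formed. The hidden names are the unused names, plus the victim's name if it is in that block.

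We maintain the following invariant. Given the enlarged view so far and all the noise, the victim's name is uniform among the hidden names of its block for as long as it remains there. This holds when the name is drawn.

A request by the attacker, or a Drop, selects a uniform set of unused names. By the invariant and symmetry, this is a uniform set of hidden names of the same size. The victim's name stays uniform among the remaining hidden names.

A Flush with logged total $y$ returns the attacker's $a$ stale names and $y-a$ hidden names. If the victim's name is stale in this block, these hidden names are the victim's name and $y-a-1$ uniform unused names. Otherwise they are $y-a$ uniform unused names. In both cases they form a uniform $(y-a)$-subset of the hidden names, and the invariant is preserved.

So in both worlds, all names can be generated online from the log by one rule: draw uniformly from the hidden names. The new attacker applies this rule and runs the old one. ∎

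## 4 MECHANISMS

### 4.1 Constant Padding (PAD)

PAD hides all survivors of an epoch among exactly $n$ retained names. Padding to a public bound is also the idea behind the randomized allocator of [1].

Let $B=\lceil\sqrt{nT}\rceil$ and use blocks of $B+n$ names. At the end of its own epoch, a block with $Z$ stale names performs Flush$(B-Z)$. It is never touched again.

**Theorem 2.** *PAD is a $(0,0)$-DP $(n,T)$-allocator with at most $n+2\sqrt{nT}+1$ names.*

*Proof.* We have $Z\le B$, and at most $n$ names are held. So at least $B-Z$ names are unused, and the Flush is possible. It always returns $B$ names, so the log is constant and Lemma 1 gives privacy. When an epoch starts, at most $T/B$ earlier blocks retain $n$ names each. Thus $n\lfloor T/B\rfloor+B+n$ names suffice. ∎

### 4.2 Stacked Noise (STK)

To do better, an allocator must recover stale names from old blocks. Each recovery needs dummies to cover a possible victim, and a block's reserve of dummies must shrink as its sessions end. Publishing a fresh noisy count of the survivors each time would charge a long-lived victim repeatedly.

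STK instead gives each block a stack of dummy groups, sampled in advance. The victim is then indistinguishable from one extra member of the group with which its name is returned. Flushes are timed with the sparse vector technique [10], as in private stream partitioning [9].

For $0<\delta<1$, set
$$w=2\Big\lceil\tfrac2\epsilon\ln\tfrac{10T^2}{\delta}\Big\rceil+1,\quad z=\max\Big\{2w,\Big\lceil\tfrac{(wn)^{2/3}}{T^{1/3}}\Big\rceil\Big\},\quad B=z\big\lceil\sqrt{T/z}\,\big\rceil,\quad H=\tfrac{2B}{z}.$$
All noise variables are independent and take values in $\{1,\dots,w\}$, with
$$\Pr[x]\propto\exp\big(-\tfrac\epsilon2\,\big|x-\tfrac{w+1}2\big|\big).$$
Blocks start with $2B$ names. For a given block, let $K$ be its current size and $Z$ its number of stale names. The block runs Seal at the end of its own epoch. It then runs Test and Trim, at that time and at the end of every later epoch.

- **Seal.** Draw $\xi_1,\dots,\xi_H$ and $\theta$. Perform one Drop that leaves exactly $\xi_1+\dots+\xi_H$ unused names. Set the *height* $h$ to $H$.
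- **Test.** Draw $\nu$. If $Z+\nu-\theta\ge z+w$, perform Flush$(\xi_h)$, decrease $h$ by one, and redraw $\theta$.
- **Trim.** While $K\le z(h-1)$, perform Drop$(\xi_h)$ and decrease $h$ by one.

**Theorem 3.** *Let $n\le T$, $0<\epsilon\le1$ and $0<\delta<1$. With $n+O\big(w+\sqrt{wT}+(wnT)^{1/3}\big)$ names, STK is an overload-safe $(\epsilon,\delta)$-DP $(n,T)$-allocator.*

*Proof.* **Invariants.** Seal is possible because at least $B\ge wH$ names are unused. From then on,
$$h\ge1,\qquad K\le zh,\qquad \text{exactly }\xi_1+\dots+\xi_h\text{ names are unused.}$$
These hold after Seal, since $K\le2B=zH$. A Test fires only if $Z>z$. In that case $K>z$, so $h\ge2$, and $K$ falls by more than $z$. A step of Trim requires $1\le K\le z(h-1)$, so again $h\ge2$ and the invariants persist. In particular, no Test or Trim ever uses $\xi_1$.

**Capacity.** Consider a block with $y$ held names just after Trim. The preceding Test left $Z<z+2w\le2z$. Therefore
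$$z(h-1)<K\le y+2z+wh .$$
Since $w\le z/2$, this gives $h\le2y/z+6$, and then $K\le(1+2w/z)y+5z$.

When an epoch starts there are at most $T/B$ earlier blocks. If at most $n$ names are held, a new block can be formed provided that
$$M\ge n+\frac{2wn}{z}+\frac{5zT}{B}+2B .$$
The right side is at most $n+2wn/z+7\sqrt{zT}+2z$. By the choice of $z$ and $n\le T$, this is $n+O(w+\sqrt{wT}+(wnT)^{1/3})$.

**Privacy.** By Lemma 1 we may assume that the attacker sees only the log, and we may fix its coins. Sample all the noise in advance. At most $5T^2$ variables are needed, and each lies in $\{1,w\}$ with probability at most $\delta/(5T^2)$. Call a noise vector *interior* if no coordinate lies in $\{1,w\}$. The noise is interior with probability at least $1-\delta$.

Fix a complete log $\tau$. It determines all starts and ends, including the victim's, and all heights and Trim decisions. Let $\Omega_b$ be the set of noise vectors that produce $\tau$ in world $b$. If there is no victim, or its epoch has no block, then $\Omega_0=\Omega_1$.

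Otherwise, the conditions defining $\Omega_0$ and $\Omega_1$ differ only in the victim's block. There they prescribe:

1. the Seal total $2B-a-\sum_h\xi_h$, where $a$ is the number of sessions started in the epoch;
2. the total $Z+\xi_h$ of each Flush;
3. the total $\xi_h$ of each Drop in Trim;
4. the outcome of each Test.

In world 1, $a$ is larger by one. So is $Z$, at every Test after the victim's end up to and including the first one that fires. These *affected* Tests all use the same threshold variable $\theta^*$. Let $h^*$ be the height at the affected Test that fires, and let $h^*=1$ if there is none.

To map $\Omega_0$ to $\Omega_1$, decrease $\xi_{h^*}$ by one and, if any Test is affected, increase $\theta^*$ by one. Conditions 1–3 are preserved. Each affected Test sees the same value of $Z+\nu-\theta$. Earlier Tests that use $\theta^*$ did not fire, and they still do not.

To map $\Omega_1$ to $\Omega_0$, increase $\xi_{h^*}$ by one. If an affected Test fires, also increase its $\nu$ by one. Conditions 1–3 are preserved, and that Test still fires. The other affected Tests did not fire, and they now see a smaller value.

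Each map is injective and changes at most two coordinates by one. It sends an interior vector to a valid vector whose probability is at least $e^{-\epsilon}$ times as large. Hence
$$\Pr\nolimits_b[\tau,\ \text{noise interior}]\le e^\epsilon\Pr\nolimits_{1-b}[\tau].$$
Summing over any set of logs proves $(\epsilon,\delta)$-DP. The argument did not use a bound on the load. ∎

## 5 LOWER BOUNDS

Throughout this section we assume (2), fix an $(\epsilon,\delta)$-DP $(n,T)$-allocator with $M$ names, and fix an integer $g$ with
$$4\le g\le\min\{\Lambda/4,\ n/501\}.$$
Note that $M\ge n$. Both bounds are packing arguments in the spirit of [12]. We exhibit many places where $g$ victims could be, and we show that the allocator must set aside $g/2$ separate names for most of them.

### 5.1 Testing for a Group of Victims

To use (1) with $g$ of order $\Lambda$, we need a test that misses the victims only with exponentially small probability. We obtain one by choosing the victims at random among sessions that the allocator cannot tell apart.

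**Lemma 2.** *Let $W_1$ be a random $n$-bounded workload in which $s+g$ sessions are labeled by a fixed set $X$, where $s\ge500g$. Let $V$ be a uniform $g$-subset of $X$, and let $W_0$ be $W_1$ without $V$. In the run on $W_1$, let $F\subseteq X$ be a random set independent of $V$.*

*Let $E$ be an event determined by the attacker's coins and the names given to the sessions of $W_0$. Suppose that, in the run on $W_1$, $E$ implies $|F\setminus V|\le s/500$ and $|F\cap V|\ge g/2$. Then $\Pr_{W_0}[E]\le1/10$.*

*Proof.* On $E$ we have $|F|\le s/500+g\le|X|/250$. Condition on any such $F$, and draw $V$ one element at a time. Any specified $\lceil g/2\rceil$ draws all fall in $F$ with probability at most $250^{-g/2}$. A union bound gives $\Pr_{W_1}[E]\le2^g250^{-g/2}\le e^{-2g}$.

Apply (1) for each value of the attacker's coins and average. Since $\epsilon\le1$, $g\le\Lambda/4$ and $\delta\le T^{-2}$,
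$$\Pr\nolimits_{W_0}[E]\le e^{-g}+g\delta^{3/4}\le e^{-4}+T^{-1/2}\le1/10.\qquad∎$$

### 5.2 Hiding the Start

**Theorem 4.** $M\ge\sqrt{gT}/341$.

*Proof.* Let $s=500g$. A *burst* consists of $s+g$ rounds, and a *row* consists of $m=\lceil10M/g\rceil$ bursts. The workload $W_0$ has $q=\lfloor T/(501gm)\rfloor$ rows. Independently in each burst, a uniform $s$-subset of the rounds start sessions. These sessions end when the next burst begins. Suppose for contradiction that $q\ge20M/g$.

Call a session *fresh* if its name was not given out in an earlier burst of its row. The fresh sessions of a row have distinct names. So at most $M/g\le m/10$ bursts of a row contain more than $g$ fresh sessions.

Let $C_i$ be the set of names whose last holder from $W_0$ belongs to row $i$. These sets are disjoint, so at most $2M/g\le q/10$ of them have size at least $g/2$.

By averaging, there is a burst, in some row $i$, for which the following event $E$ has probability at least $4/5$ under $W_0$: the burst contains at most $g$ fresh sessions of $W_0$, and $|C_i|<g/2$.

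Form $W_1$ by starting sessions that never end in the $g$ idle rounds $V$ of this burst. Its load is at most $501g\le n$. Let $X$ be the rounds of the burst and $F$ its fresh sessions. Through the last round of the burst, the allocator's input does not depend on $V$. Hence $F$ is independent of $V$.

A victim outside $F$ has a name that was used earlier in row $i$ and is never given out again. That name lies in $C_i$. So $E$ implies $|F\cap V|\ge g/2$, as well as $|F\setminus V|\le s/500$. This contradicts Lemma 2.

Therefore $q<20M/g$. Since $M\ge g$,
$$T<(q+1)\cdot501gm\le21\cdot501\cdot11\,M^2/g<341^2M^2/g.\qquad∎$$

### 5.3 Hiding the Start and the End

In a nearly full pool, the allocator must reuse freed names quickly. The attacker then learns both when a name disappears and when it returns.

With $S$ spare names, the attacker can distinguish about $T/S$ start windows. Among $n$ departures it can also distinguish about $n/S$ end windows. Most *pairs* of windows need $g/2$ dummies of their own, which forces $S\gtrsim g\,(T/S)(n/S)$. Appendix A.1 makes this precise.

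**Theorem 5.** *There is an absolute constant $0<c_1<1$ such that*
$$M-n+g+1\ge c_1\min\{n,\ (gnT)^{1/3}\}.$$

*Proof of Theorem 1.* If $\Lambda\le n$, use STK. By (2), $w=O(\Lambda)$ and $\Lambda\le\sqrt{\Lambda T}$, so Theorem 3 gives the upper bound. If $\Lambda>n$, Theorem 2 gives it.

For the lower bound, let $c_0=\min\{1/501,(c_1/4)^{3/2}\}$ and $g=\lfloor\min\{\Lambda/4,c_0n\}\rfloor$. Since $\Lambda\ge2\ln T$, a large enough $n_0$ ensures $g\ge4$ and $g=\Theta(\lambda)$.

Put $a=\sqrt{gT}$ and $b=(gnT)^{1/3}$, so that $b^3=a^2n$. Both $n$ and $b$ are at least $gc_0^{-2/3}\ge4g/c_1$. Theorem 5 therefore gives $M-n\ge(c_1/2)\min\{n,b\}$.

If $a<682n$, then $b=O(n)$ and $a=O(b)$, so $M-n=\Omega(a+b)$. If $a\ge682n$, then $b\le a$, and Theorem 4 gives $M-n\ge a/682$. ∎

## 6 DISCUSSION

### 6.1 Migration and Rejection

There are two natural ways to try to escape Theorem 1. The allocators of [1, 6] may reject requests even when there is room. A hypervisor or garbage collector may *move* a session to another resource.

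Formally, after the ends in a round, the allocator may now reassign any live sessions, keeping their names distinct. The attacker sees the current names of its own sessions.

**Theorem 6.** *Assume (2) and $\Lambda\le n$. Let $0\le r\le\log_2T$ be an integer, and put $\rho=r+1$. Consider $(\epsilon,\delta)$-DP allocators that move each session at most $r$ times.*

*(a) There is such an $(n,T)$-allocator with*
$$M=O\Big(\rho^2\big(n+\sqrt{n\Lambda}\,(T/n)^{1/(2\rho)}\big)\Big).$$

*(b) If such an allocator serves each request of each $n$-bounded workload with probability at least $u>0$, then $M\ge un$ and*
$$M=\Omega\Big(u\,\rho^{-3/2}\sqrt{n/\epsilon}\,(T/n)^{1/(2\rho)}\Big).$$

The proofs are in Appendices A.2 and A.3. For example, fix $\epsilon$, let $\delta=T^{-2}$, and let $n\ge\Lambda$ be polylogarithmic in $T$. To serve all requests with polylogarithmically many names, $\Theta(\log T/\log\log T)$ moves per session are then necessary and sufficient.

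### 6.2 Other Settings

**Encrypted Names.** Our attacks only test names for equality. Applying a fixed secret permutation to the names does not help.

**Contiguous Memory.** Consider an allocator of intervals in $\{1,\dots,M\}$, such as a buddy allocator, that must accommodate any $n$ live objects of size $d$. Each such object contains exactly one multiple of $d$, which can serve as its name. The lower bound of Theorem 1 therefore applies to $M/d$.

### 6.3 Limitations

The lower-bound constants, including $n_0$, are not optimized and do not give useful estimates for small systems. Theorem 6 leaves a gap of $\mathrm{poly}(\rho)\sqrt{\ln(1/\delta)}$, and it bounds the total capacity rather than the spare capacity. We do not treat announced lifetimes, names shared by several sessions (such as multi-tenant hosts), or leakage through the allocator's running time.

## 7 RELATED WORK

**Private Allocators.** The closest works are [1, 6]. We take from them the threat model and the idea of hiding a victim among dummies. Lemma 1 follows Chen et al. in analyzing the attacker's actual view, and it plays the role of the billboard lemma of Hsu et al. [14].

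**Joint DP.** Joint DP [18] has been applied to matching [14], packing [15] and, recently, adversarial online allocation [22]. Those works allocate goods or consume budgets. They do not model the return and reuse of named units.

**Continual Observation.** Private counters have polylogarithmic error [5, 8], and their optimal error is now known [13]. Polynomial lower bounds are known for other continual tasks [16], and there are lower bounds on the working memory of private algorithms [11]. Our bounds concern the size of the name space and allow unlimited working memory.

**Memory Allocation.** Recent work bounds the space [3] and the movement cost [17] of allocators without privacy. History-independent structures [4, 20] hide the past from an observer of the current state. Our attacker instead observes part of the state continually, and the victim may still be present. The construction for Theorem 6(a) borrows the generations of garbage collectors [19].

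## 8 CONCLUSION

Under (2), hiding one session among reusable named resources costs $\Theta(\sqrt{\lambda T}+(\lambda nT)^{1/3})$ spare resources. When $\Lambda\le n$, a fixed number of migrations lowers the exponent of $T$ but leaves it positive. The main open case is that of names shared by several sessions, which lies between our model and that of identical resources.

## A PROOFS

### A.1 Proof of Theorem 5

Let $\gamma=1/15000$ and $c_1=\gamma^2/16$. Put $n'=n-g-1$ and $S=M-n'$, so that $S>g$. Suppose for contradiction that $S<c_1\min\{n,(gnT)^{1/3}\}$.

**Parameters.** Set
$$p=\Big\lfloor\frac{\gamma n}{4S}\Big\rfloor,\qquad q=\Big\lceil\frac{20S}{gp}\Big\rceil,\qquad s=\Big\lfloor\frac{n}{2pq}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{T}{4n}\Big\rfloor .$$
Then $p\ge\gamma n/(8S)\ge1$ and $\ell\ge T/(8n)$. Also $pqg\le20S+pS\le n/1000$. Hence $s\ge500g$ and $n/4\le pqs\le n/2\le n'$. Moreover,
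$$qS\le S+\frac{160S^3}{\gamma gn}\le\frac{c_1T}{4}+\frac{160c_1^3T}{\gamma}\le\frac{\gamma^2T}{32}.$$
Since $qs\ge n/(4p)$ and $\ell ps\ge T/(32q)$, we obtain
$$pq\ge20S/g,\qquad qs\ge S/\gamma,\qquad \ell ps\ge S/\gamma^2.\tag{3}$$

**The Workload.** The workload $W_0$ has three phases.

*Phase 0.* Start $n'$ sessions. Of these, $pqs$ are *fillers*, divided into $q$ groups of size $ps$. The others never end.

*Phase 1.* There are $q$ rows. In the first round of row $i$, filler group $i$ ends. The row consists of $p(s+g)$ *runs* of $\ell$ rounds each, with $s+g$ runs assigned to each *cell* $(i,j)$, $1\le j\le p$.

Each run has one uniformly random *candidate* round. Every other round starts a *probe*, which ends in the next round. In each cell, a uniform $s$-subset of the runs are *active*. An active run starts a *long* session in its candidate round, and an inactive run leaves that round idle. All these choices are independent.

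*Phase 2.* There are $p$ columns of $qs$ rounds each. In the first round of column $j$, the $qs$ long sessions of the cells $(\cdot,j)$ end. Every round of the column starts a session that never ends.

The workload uses at most $n+n\ell+n/2\le T$ rounds, and its load is at most $n'+1=n-g$. Just before each row or column, ignoring a probe that is about to end, exactly $n'$ names are held and $S$ names are free.

**Signatures.** The *row* of a name is the largest $i$ such that it was held by filler group $i$ or by a probe of row $i$. Its *column* is the column in which it is given out in Phase 2. Either may be undefined. Call a long session of cell $(i,j)$ *exposed* if its name has row $i$ and column $j$.

**Most Long Sessions Are Exposed.** Call a request in row $i$ *fresh* if its name was neither held by filler group $i$ nor given out earlier in row $i$. The fresh requests of a row receive distinct names among the $S$ that were free before it. So a row has at most $S$ fresh requests.

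If a long session of row $i$ is not fresh, its name was held by filler group $i$ or by a probe of row $i$. Every later filler group, and every probe of a later row, is live together with this session. Its name therefore has row $i$.

Condition on which runs are active, and consider an active run with candidate position $P\in\{1,\dots,\ell\}$. Through its $h$-th round, the allocator's input is the same for all $P\ge h$. Hence
$$\Pr[P=h,\ \text{request }h\text{ is fresh}]=\frac{\Pr[P\ge h,\ \text{request }h\text{ is fresh}]}{\ell-h+1}.$$
The positions with $\ell-h+1<\gamma\ell$ have total probability at most $\gamma$. Summing over the other positions and over the $ps$ active runs, the expected number of fresh long sessions in a row is at most
$$\gamma ps+\frac{S}{\gamma\ell}\le2\gamma ps,$$
by (3).

At the start of column $j$ there are $S+qs$ free names, and the column takes $qs$ of them. So all but at most $S\le\gamma qs$ of the names released there have column $j$.

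The expected fraction of long sessions that are not exposed is thus at most $3\gamma=1/5000$. By Markov's inequality, a uniformly random cell has more than $s/500$ unexposed sessions with probability at most $1/10$.

**Most Cells Have Few Dummies.** Let $U_{ij}$ be the set of names that have row $i$ and column $j$ and are not given to any long session of $W_0$. These sets are disjoint. In the run on $W_0$ they lie among the $S$ names that are free just before Phase 2. By (3), at most $2S/g\le pq/10$ of them have size at least $g/2$.

Consequently, there is a cell $(i,j)$ for which the following event $E$ has probability at least $4/5$ under $W_0$: at most $s/500$ of the cell's long sessions in $W_0$ are unexposed, and $|U_{ij}|<g/2$.

**Adding the Victims.** Let $X$ be the runs of this cell and $V$ its inactive runs. Form $W_1$ by activating $V$, with the $g$ new long sessions also ending in column $j$. Then $W_1$ is $n$-bounded, and it is the same workload for every choice of $V$.

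Rows and columns of names are defined by fillers, probes and Phase 2 sessions, all of which belong to $W_0$. So $E$ is an event of the kind allowed in Lemma 2. The set $F\subseteq X$ of unexposed sessions in the run on $W_1$ is independent of $V$.

All long sessions are live together at the end of Phase 1, so the exposed victims have distinct names in $U_{ij}$. Thus $E$ implies $|F\cap V|\ge g/2$ and $|F\setminus V|\le s/500$. This contradicts Lemma 2. ∎

### A.2 Proof of Theorem 6(a)

Let $k=\lceil(T/n)^{1/\rho}\rceil$. Use levels $0,\dots,r$ with disjoint sets of names. Each level runs a copy of STK with load bound $n$, horizon $nk\le2T$, and privacy parameters $\epsilon/\rho$ and $\delta/(\rho T)$. Level 0 receives the real requests.

For $j<r$, after every $nk^{j+1}$ rounds, the live sessions of level $j$ move to level $j+1$, and level $j$ starts a new copy. Simultaneous transfers are processed in increasing order of $j$.

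The receiving copy sees a transfer as $n$ virtual rounds. The first of these reports all of that copy's sessions that have ended since the previous transfer. The arriving sessions are assigned to the virtual rounds by a uniformly random injection.

Each copy sees an $n$-bounded workload of at most $nk$ rounds. For level $r$ this holds because $nk^\rho\ge T$. So every request is served, and each session moves at most $r$ times.

Here $w=O(\rho\Lambda)$ and $\Lambda\le n$. Also $(wn\cdot nk)^{1/3}\le n+\sqrt{wnk}$. By Theorem 3, each level needs $O(\rho(n+\sqrt{\Lambda nk}))$ names. Summing over the levels gives the claimed size.

For privacy, let the attacker sample the injections, reserving a position for the victim in both worlds. A restriction of a uniform injection is uniform, so this reproduces both worlds correctly. The simulation of Lemma 1 applies to all copies at once, since they draw names independently.

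Fix the joint log. The victim enters at most $\rho$ copies. Applying the maps from Theorem 3 in each of them loses a factor of at most $(e^{\epsilon/\rho})^\rho=e^\epsilon$. There are at most $\rho T$ copies, so all the noise is interior except with probability $\delta$. ∎

### A.3 Proof of Theorem 6(b)

On a workload of $n$ sessions that never end, the expected number of held names reaches $un$. So $M\ge un$. Set
$$g=\lfloor1/\epsilon\rfloor,\qquad m=\lfloor n/g\rfloor,\qquad \kappa=\lfloor(T/2n)^{1/\rho}\rfloor .$$
Then $g\ge1/(2\epsilon)$, $gm\ge n/2$ and $\kappa\ge(T/n)^{1/\rho}/4$. Also $m\ge\lfloor\epsilon\Lambda\rfloor\ge\ln T$. It suffices to prove
$$M^2\ge\frac{u^2g^2m\kappa}{70000\,\rho^3}.\tag{4}$$

Put $L_j=m\kappa^j$ for $0\le j\le\rho$, and $N=L_\rho$, so that $2gN\le T$. For $0\le j\le r$, put
$$\pi_j=\frac1{50\rho\kappa^j},\qquad A_j=\Big\lceil\frac{8\rho M}{ug\pi_j}\Big\rceil\le\frac{800\rho^2M\kappa^j}{ug}.$$

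Three cases are immediate.

- If $\kappa=1$, then (4) follows from $M\ge un$.
- If $u<12/T$, the right side of (4) is less than 1.
- If some $A_j>N$, then $M>ugm\kappa/(800\rho^2)$. Multiplying by $M\ge ug$ gives (4).

Assume from now on that none of these cases holds.

**The Workload.** Use $2N$ *steps* of $g$ rounds each, and let *time $t$* mean the last round of step $t$. In the workload $W$, each step is independently either idle or starts a *bundle* of $g$ sessions with a rank in $\{0,\dots,r\}$. The probability of a bundle of rank at least $j$ is $\pi_j$. A bundle of rank $j$ born in step $t$ ends just after time $t+L_j$.

The number of live bundles in a step is a sum of independent indicators, with mean at most $\sum_j2\pi_jL_j=m/25$. By the Chernoff bound, it reaches $m$ with probability at most $(e/25)^m\le T^{-2}$.

For $1\le t\le N$, let $W_0^t$ be $W$ with step $t$ made idle. Let $W_1^t$ instead start, in step $t$, a bundle of $g$ victims that never end. By a union bound, $W_1^t$ is $n$-bounded with probability at least $1-1/T$. Whenever a workload exceeds load $n$, we stop the allocator and say that nobody holds a name afterwards. Below, $t$ is uniform in $\{1,\dots,N\}$.

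**Victims Hold Recently Seen Names.** Suppose a session born in step $t$ holds the name $\sigma$ at time $t+L_j$. Call it *$j$-fresh* if no session born in a step $t'\in[t-A_j,t-1]$ held $\sigma$ at time $t'+L_j$.

For a given name, the birth steps of $j$-fresh sessions are more than $A_j$ apart. So at most $2MN/A_j$ such sessions are born in the first $N$ steps.

Through time $t+L_j$, the workload $W_1^t$ is distributed as $W$ conditioned on a bundle of rank at least $j$ in step $t$. The expected number of $j$-fresh victims is therefore at most $2M/(A_j\pi_j)\le ug/(4\rho)$.

Let $G_j$ count the names that satisfy both of the following conditions:

- some session of $W_0^t$ holds the name at a time in $[t+L_j-A_j,\ t+L_j-1]$;
- no session of $W_0^t$ holds it at any time in $[t+L_j,\ t+L_{j+1}]$.

Let $G=\min\{g,\sum_{j\le r}G_j\}$. This is a function of the attacker's view.

Suppose $W_1^t$ is $n$-bounded. A served victim moves at most $r$ times, so it keeps one name throughout one of the $r+1$ intervals $[t+L_j,t+L_{j+1}]$. Unless it is $j$-fresh, that name is counted in $G_j$. Distinct victims contribute distinct names to a given $G_j$. Hence
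$$\mathbb E_1\big[G\cdot\mathbf 1\{W_1^t\text{ is }n\text{-bounded}\}\big]\ge ug(1-1/T)-ug/4\ge ug/2.\tag{5}$$

**Such Names Are Rare Without Victims.** Consider the run on $W$, and define $G_j$ with $W$ in place of $W_0^t$. A counted name has a maximal stretch of at least $L_{j+1}/2$ consecutive times at which it is not held, and $t+L_j$ is among the first $A_j$ times of that stretch. Each name has at most $4N/L_{j+1}$ such stretches. So the average of $G_j$ over $t$ is at most $4MA_j/L_{j+1}$.

The workload $W_0^t$ is $W$ conditioned on step $t$ being idle, an event of probability at least $1/2$. Therefore
$$\mathbb E_0[G]\le\sum_{j\le r}\frac{8MA_j}{L_{j+1}}\le\frac{6400\rho^3M^2}{ugm\kappa}.\tag{6}$$

For each $n$-bounded pair of workloads, apply (1) to the events $\{G\ge i\}$ for $1\le i\le g$, and sum. Since $\epsilon g\le1$ and $g\delta\le1/T\le u/12$, inequality (5) yields
$$ug/2\le e\,\mathbb E_0[G]+eg^2\delta\le e\,\mathbb E_0[G]+ug/4 .$$
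Together with (6), this gives (4). ∎
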